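# THE WORST-CASE LOSS OF CESÀRO VALUE ITERATION POLICIES IN MARKOV DECISION PROCESSES WITH BOUNDED REWARDS UNDER THE LYAPUNOV CONDITION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The subject of this note is value iteration (VI) for Markov decision processes with countable state space, compact action sets, bounded continuous rewards and the average reward criterion. Cavazos-Cadena [1] proposed averaging the first $n+1$ relative value functions and using a stationary policy $f_n$ that is greedy for the average $Q_n$. He assumed the Lyapunov Function Condition (LFC) and that every stationary policy makes the state space a communicating class. He proved that $Q_n$ then converges to a solution $h$ of the optimality equation, and deduced that the limit points of $\{f_n\}$ are optimal. Two questions about these policies are answered here:

(i) Can the average reward lost by $f_n$ be bounded in terms of the stability data alone?

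(ii) If so, how fast does the worst-case loss decrease?

The natural route, through an estimate of $Q_n-h$, is closed. Without communication $Q_n$ may converge to a function other than $h$, and with communication the convergence to $h$ is not uniform over models with a given Lyapunov function; see Section 5.

Earlier results either impose more structure or change the iteration.

(a) VI converges geometrically under a scrambling condition [5], and a criterion for its pointwise convergence under LFC is given in [3]. In periodic models the iterates can oscillate [10], and policies greedy for the last iterate need not become optimal [4].

(b) Periodicity can be removed by transforming the model [9]; for this approach under LFC see [2].

(c) In finite weakly communicating models, the relaxed and anchored modifications of VI yield policies with losses $O(n^{-1/2})$ and $O(n^{-1})$, respectively [7]. Multichain models are treated in [7, 11].

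None of these results bounds the loss of $f_n$ under LFC alone.

Theorem (2.1) below answers (i) affirmatively, with no communication or aperiodicity assumption. In particular, the optimality of the limit points does not require communication, an assumption whose removal was proposed in [1, Section 5]. The answer to (ii) is less expected. Over the models with rewards bounded by $1$ and Lyapunov function bounded by $L>1$, the worst-case loss has exact order $n^{-\gamma(L)}$, where

$$\gamma(L):=\frac1{1+\kappa(L)},\qquad \kappa(L):=\max_{d\in\mathbb N,\ 1\le d<L}\ \frac{d\log d}{\log\frac{L}{L-d}}. \tag{1.1}$$

Thus the stability constant enters the *exponent*. One has $\gamma(L)=1$ for $L\le2$, $\gamma(3)\approx0.44$, $\gamma(10)\approx0.079$, and $1/\gamma(L)\sim L\log L$ as $L\to\infty$. If only a polynomial bound on the tails of the return time is imposed, with a large enough constant, the worst-case loss is a negative power of $\log n$.

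Section 2 describes the model and states the theorem. The tools are developed in Section 3, the proof is in Section 4, and Section 5 collects some final comments.

## 2. Decision model and main result

The state space $S$ is finite or denumerable, and $A(x)$ is the nonempty set of actions available at $x$. Action $a$ at state $x$ earns $r(x,a)$ and leads to $y$ with probability $p(y|x,a)$. Write $P_a\psi(x):=\sum_yp(y|x,a)\psi(y)$ and $\mathbb N:=\{0,1,\dots\}$.

ASSUMPTION (2.1). *Each $A(x)$ is a compact metric space on which $r(x,\cdot)$ and all $p(y|x,\cdot)$ are continuous, and $|r|\le1$.*

**Control Policies.** Policies may be randomized and history dependent. The law of the state-action process $\{(X_t,A_t)\}$ under $\pi$, starting at $x$, is $P_x^\pi$, with expectation $E_x^\pi$. The stationary policies form the compact space $\mathbb F:=\prod_xA(x)$. A state $z$ is fixed, and $T:=\min\{t>0\mid X_t=z\}$.

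ASSUMPTION (2.2) (LFC [6]). *There is $l:S\to[0,\infty)$ such that, for every $x$:*

*(i) $1+\sum_{y\ne z}p(y|x,a)l(y)\le l(x)$ for all $a\in A(x)$;*

*(ii) the sum in (i) is continuous in $a$;*

*(iii) $E_x^f[l(X_t);T>t]\to0$ for every $f\in\mathbb F$.*

**Performance Index.** By the renewal reward theorem, the long-run average reward of $f\in\mathbb F$ is, from every initial state,

$$J(f)=E_z^f\Big[\sum_{i<T}r(X_i,A_i)\Big]\Big/E_z^f[T].$$

**Optimality Equation.** The following facts come from [6]; see [1, Lemmas (2.1), (3.1), (3.4) and Remark (2.2)], where communication is not used.

LEMMA (2.1). *Under Assumptions (2.1) and (2.2):*

*(i) The optimal average reward is a constant $g$. There is a function $h$ with $h(z)=0$, $|h|\le2l$ and*

$$g+h(x)=\max_{a\in A(x)}[r(x,a)+P_ah(x)],\quad x\in S.$$

*The bracket is continuous in $a$, and any $f^*\in\mathbb F$ attaining the maxima is optimal.*

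*(ii) $E_x^\pi[T]\le l(x)$ for all $x$ and $\pi$, and $\sup_\pi E_z^\pi[l(X_t);T>t]\to0$.*

A *tail bound* is a nonincreasing function $\sigma:\mathbb N\to[0,\infty)$, tending to zero, such that

$$E_z^\pi[(T-t)^+]\le\sigma(t)\quad\text{for all }\pi\text{ and }t. \tag{2.1}$$

One exists by Lemma (2.1)(ii). Given $\sigma$, put

$$m:=\sigma(0),\qquad \Lambda(k):=\sum_{i<k}\sigma(i),\qquad \omega_n:=\inf_{K\ge1}\Big[\Lambda(K)\frac{\Lambda(n+1)}{n+1}+\sigma(K)\Big].$$

Then $\omega_n\to0$.

REMARK (2.1). Suppose $l\le L$, with $L>1$, and set $\theta:=1-1/L$. Then $\sum_{y\ne z}p(y|x,a)l(y)\le\theta l(x)$. Hence $\sigma(t)=L\theta^t$ is a tail bound, and (2.1) holds from *every* initial state. This $\sigma$ is used whenever $l\le L$. It gives $m=L$, $\Lambda\le L^2$ and $\omega_n\le L^4/(n+1)$.

**Value Iteration.** As in [1], let $V_{-1}\equiv0$ and, for $n\in\mathbb N$,

$$V_n(x):=\max_a[r(x,a)+P_aV_{n-1}(x)],\qquad Q_n(x):=\frac1{n+1}\sum_{k=0}^n[V_k(x)-V_k(z)].$$

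Let $f_n\in\mathbb F$ be any policy such that $f_n(x)$ maximizes $r(x,a)+P_aQ_n(x)$ for every $x$. Its *loss* is $g-J(f_n)$.

**Main Result.** All models below satisfy Assumptions (2.1) and (2.2). The *worst-case loss* over a class of models is the supremum of $g-J(f_n)$ over the class and over the choices of $f_n$.

THEOREM (2.1). *(i) For every tail bound $\sigma$,*

$$g-J(f_n)\le C\,t\,m^t\omega_n+4\sigma(t),\qquad n,t\in\mathbb N,$$

*where $C$ depends only on $m$. Thus $J(f_n)\to g$, uniformly over the models with tail bound $\sigma$. Moreover, every limit point of $\{f_n\}$ is optimal.*

*(ii) Let $L>1$. There are $c,C>0$, depending only on $L$, such that for all $n\ge3$ the worst-case loss over the models with $l\le L$ lies between*

$$c\,n^{-\gamma(L)}\quad\text{and}\quad C\,n^{-\gamma(L)}.$$

*The lower bound holds even among finite models with all transition probabilities positive.*

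*(iii) If $L>2$, there is a single denumerable model with $l\le L$ in which $g-J(f_n)\ge c\,n^{-\gamma(L)}(\log n)^{-2}$ for all $n\ge3$.*

*(iv) Let $\alpha>0$ and $\Gamma>\max\{2,2^\alpha\}$. For $n\ge3$, the worst-case loss over the models with tail bound $\Gamma(1+t)^{-\alpha}$ lies between $c(\log n)^{-\alpha}$ and $C(\log n)^{-\alpha}$, where $c,C>0$ depend only on $\alpha$ and $\Gamma$.*

## 3. Preliminaries

Fix $n$, a tail bound $\sigma$, and $f^*$ as in Lemma (2.1). Write $f:=f_n$, $N:=n+1$, $\beta:=\Lambda(N)/N$ and $\omega:=\omega_n$, so that $1/N\le\beta\le\omega$. The letters $C,c$ denote positive constants that depend only on $m$ and may change from line to line.

Subtracting $g$ from $r$ changes none of $h$, $Q_n$, $f$ or the loss. For the upper bounds it is therefore assumed that $g=0$ and $|r|\le2$. Set

$$v_k:=V_{k-1},\qquad w_k:=v_k(z)\ \ (k\ge0),\qquad w_k:=0\ \ (k<0),$$

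$$\Phi(x,a):=h(x)-r(x,a)-P_ah(x)\ge0,$$

and abbreviate $r_i:=r(X_i,A_i)$, $\Phi_i:=\Phi(X_i,A_i)$. For any policy $\pi$, $t\le k$ and $\tau:=T\wedge t$,

$$v_k(x)\ge E_x^\pi\Big[\sum_{i<\tau}r_i+v_{k-\tau}(X_\tau)\Big], \tag{3.1}$$

$$h(x)=E_x^\pi\Big[\sum_{i<\tau}(r_i+\Phi_i)+h(X_\tau)\Big]. \tag{3.2}$$

Equality holds in (3.1) for the policy $\pi^k$ that follows an optimal $k$-stage Markov policy and then switches to $f^*$. Taking $\pi=f^*$ and $t\to\infty$ in (3.2) gives $h(x)=E_x^{f^*}[\sum_{i<T}r_i]$. Consequently, if $\pi$ follows $f^*$ from time $t$ on,

$$E_x^\pi[|h(X_t)|;T>t]\le2E_x^\pi[(T-t)^+]. \tag{3.3}$$

For $x=z$, the left side is therefore at most $2\sigma(t)$ under every policy.

The loss will be estimated by letting $f$ control a growing part of an excursion from $z$. Let $f^{(t)}$ follow $f$ before time $t$ and $f^*$ from then on, and define

$$\varepsilon_t:=E_z^f\Big[\sum_{i<T\wedge t}\Phi_i\Big]=-E_z^{f^{(t)}}\Big[\sum_{i<T}r_i\Big],$$

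$$p_t:=P_z^f[T=t],\qquad \bar p_t:=P_z^f[T>t],\qquad s_t:=E_z^f[(T-t)^+].$$

Then $0=\varepsilon_0\le\varepsilon_1\le\dots\le2m$. By (3.2) and (3.3), the limit $\varepsilon_\infty$ equals $-E_z^f[\sum_{i<T}r_i]$, and

$$g-J(f)\le\varepsilon_\infty\le\varepsilon_t+4\sigma(t). \tag{3.4}$$

LEMMA (3.1). *(i) $|w_k-w_{k-1}|\le2$ for all $k$, and $|w_k|\le4N\beta$ for $k\le2N$.*

*(ii) For $x\in S$ and $k\ge0$,*

$$E_x^{f^*}[w_{k-T}-2(T-k)^+]\le v_k(x)-h(x)\le E_x^{\pi^k}[w_{k-T}+2(T-k)^+].$$

*Proof.* (i) One additional stage changes the total reward by at most $2$. The second bound follows the argument of [1, Lemmas (3.1) and (3.3)]. Iterating the optimality equation gives $0=\sup_\pi E_z^\pi[\sum_{i<k}r_i+h(X_k)]$, so that $|w_k|\le\sup_\pi E_z^\pi|h(X_k)|$. Decompose according to the last visit to $z$ and use (3.3). This yields $|w_k|\le2\sum_{j=1}^k\sigma(j)\le4N\beta$.

(ii) Subtract (3.2) from (3.1) with $t=k$, first for $f^*$ and then for $\pi^k$, and use (3.3). ∎

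For sequences $\psi:\mathbb Z\to\mathbb R$ vanishing on $k\le0$, put

$$(B\psi)_k:=\psi_{k-1},\qquad\|\psi\|:=\frac1N\sum_{k=1}^{2N}|\psi_k|.$$

Then $\|B\psi\|\le\|\psi\|$. The number

$$D_j:=\|w-B^jw\|$$

measures how far $w$ is from having period $j$. The weights in the next proof are, up to a factor, Boudiba's invariant measure for the reflected random walk; see [8, formula (3.3)].

LEMMA (3.2). *If $Y$ is a positive integer-valued random variable with finite mean and $\mu_j:=P[Y=j]$, then*

$$\sum_j\mu_jD_j\le2E[Y]\,\Big\|w-\sum_j\mu_jB^jw\Big\|.$$

*Proof.* Denote the last norm by $e$. Since $\|B^iw-B^jw\|\le D_{|i-j|}$,

$$D_i\le e+\sum_j\mu_jD_{|i-j|},\qquad i\ge1.$$

Multiply by $\nu_i:=P[Y\ge i]+P[Y>i]$ and sum over $i\ge1$. All sums converge, because $\{D_j\}$ is bounded and $\sum_i\nu_i\le2E[Y]$. Let $Y'$ be an independent copy of $Y$. For $k\ge1$, the coefficient of $D_k$ on the right is

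$$P[Y-Y'\ge k]+P[Y-Y'>k]+P[Y>k,\,Y-Y'\le k]+P[Y>k,\,Y-Y'<k].$$

This equals $2P[Y>k]=\nu_k-\mu_k$. As $D_0=0$, cancellation gives the result. ∎

LEMMA (3.3). *(i) $D_{i+j}$ and $D_{|i-j|}$ are at most $D_i+D_j$.*

*(ii) There is an integer $b$ with $1\le b\le m$ and $D_b\le C\beta$.*

*(iii) For this $b$ and all $j\ge1$, $\ p_jD_{\gcd(j,b)}\le C(\varepsilon_j+\beta)$.*

*Proof.* (i) Use $I-B^{i+j}=(I-B^i)+B^i(I-B^j)$ and, for $i\ge j$, $I-B^{i-j}=(I-B^i)-B^{i-j}(I-B^j)$.

(ii) Let $\mu_j:=P_z^{f^{(t)}}[T=j]$ and $\psi:=w-\sum_j\mu_jB^jw$. By (3.1), $\psi_k\ge-\varepsilon_t-2\sigma(k)$ for $k\ge1$. By Lemma (3.1)(i),

$$\sum_{k=1}^{2N}\psi_k=\sum_j\mu_j\sum_{i<j}w_{2N-i}\le4mN\beta.$$

Since $|\psi_k|=\psi_k+2\psi_k^-$, it follows that $\|\psi\|\le C(\varepsilon_t+\beta)$. Lemma (3.2) now gives

$$\sum_jP_z^{f^{(t)}}[T=j]\,D_j\le C(\varepsilon_t+\beta). \tag{3.5}$$

By Markov's inequality, $P_z^{f^*}[T\le m]\ge1-m/(\lfloor m\rfloor+1)>0$. Hence $P_z^{f^*}[T=b]\ge c$ for some $b\le m$, and (3.5) with $t=0$ proves (ii).

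(iii) Write $\gcd(j,b)=ij-i'b$ with $1\le i\le b$ and $0\le i'\le j$. By (i), $D_{\gcd(j,b)}\le bD_j+jD_b$. Multiply by $p_j$, and use (3.5) with $t=j$, part (ii), and $jp_j\le m$. ∎

The integer $b$ is fixed from now on. Put

$$u:=Q_n-h=\frac1N\sum_{k=1}^N(v_k-h-w_k),\qquad U_t:=E_z^f[u(X_t);T>t].$$

LEMMA (3.4). *For all $t\in\mathbb N$:*

*(i) $\varepsilon_{t+1}\le\varepsilon_t+U_{t+1}+C\beta$.*

*(ii) If $l\le L$, then $\varepsilon_\infty\le\varepsilon_t+C(D_1+1/N)s_t$.*

*Proof.* Comparing the greedy action with $f^*(x)$ gives

$$\Phi(x,f(x))\le P_{f(x)}u(x)-P_{f^*(x)}u(x). \tag{3.6}$$

(i) Integrate (3.6) at $x=X_t$ over $[T>t]$. Since $u(z)=0$,

$$\varepsilon_{t+1}-\varepsilon_t\le U_{t+1}-E_z^{f^{(t)}}[u(X_{t+1});T>t+1].$$

Next, $\sum_{k=1}^N(w_{k-T}-w_k)=-\sum_{i<T}w_{N-i}\ge-4N\beta T$. So Lemma (3.1)(ii) yields

$$-u(x)\le E_x^{f^*}\Big[4\beta T+\frac2N\sum_{k=1}^N(T-k)^+\Big].$$

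By the Markov property and (2.1), $-E_z^{f^{(t)}}[u(X_{t+1});T>t+1]\le(4m+2)\beta$.

(ii) Lemma (3.1)(ii) and Remark (2.1) give

$$|v_k(x)-h(x)-w_k|\le2\sigma(k)+\sum_{i\ge0}\sigma(i)|w_{k-i}-w_{k-i-1}|.$$

Hence $|u|\le2\beta+L^2D_1$, and (3.6) shows that $\Phi(x,f(x))\le C(D_1+1/N)$ for all $x$. Sum this bound over the times $t\le i<T$. ∎

The next lemma is the central estimate. If $w$ has period $d$, then $u$ is essentially the mean advantage of timing the return to $z$ so as to reach a better phase of $w$. At one horizon out of $d$ the phase is already the best one, and there is nothing to gain.

LEMMA (3.5). *Let $1\le t\le N$.*

*(i) $U_t\le(1-1/b)\varepsilon_t+C\omega$.*

*(ii) If $l\le L$ and $d$ divides $b$, then $U_t\le(1-1/d)\varepsilon_t+C/N+CD_d\bar p_t$.*

*Proof.* Both parts are proved together, with $d=b$ in case (i). Let $\tau:=T\wedge t$ and, for $k\in\mathcal K:=\{t+1,\dots,t+N\}$, define

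$$H_k:=E_z^f[(v_{k-\tau}-h)(X_\tau)]-w_k.$$

By (3.1) and (3.2), $H_k\le\varepsilon_t$. By Lemma (3.1)(i),

$$\frac1N\sum_{k\in\mathcal K}H_k=U_t+\frac1NE_z^f\sum_{k\in\mathcal K}(w_{k-\tau}-w_k)\ge U_t-8m\beta. \tag{3.7}$$

It remains to improve the bound $H_k\le\varepsilon_t$ on a fraction $1/d$ of the indices. Define

$$\mathcal A:=\frac db\sum_{0\le i<b/d}B^{id},\qquad \bar w:=\mathcal Aw,\qquad \hat w_k:=\max_{0\le i<d}\bar w_{k-i},\qquad o_k:=|\hat w_k-\hat w_{k-1}|.$$

Then $o_k\le2$ and $o_k\le|\bar w_k-\bar w_{k-d}|$. Since $(I-B^d)\mathcal A=(d/b)(I-B^b)$, Lemma (3.3) gives

$$\|o\|\le D_b\le C\beta,\qquad\|w-\bar w\|\le bD_d.$$

Let $E^{(k)}$ denote expectation from $z$ when $f$ is used for $t$ steps and $\pi^{k-t}$ afterwards. Lemma (3.1)(ii), applied at $X_t$, shows that $H_k\le E^{(k)}[w_{k-T}]-w_k+2\sigma(k)$. Because $w-\hat w\le|w-\bar w|$, this implies

$$H_k\le Z_k+G_k, \tag{3.8}$$

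where

$$Z:=\sum_{j\le t}p_jB^j(w-\hat w)-(w-\hat w),$$

$$G_k:=E^{(k)}|\hat w_{k-T}-\hat w_k|+2\sigma(k)+E^{(k)}\big[|w_{k-T}-\bar w_{k-T}|;T>t\big].$$

For any $K\ge1$, the first term of $G_k$ is at most $\sum_{i<K}\sigma(i)o_{k-i}+2\sigma(K)$. So the first two terms have mean at most $C\omega$ over $\mathcal K$. The third term vanishes in case (i), where $\bar w=w$. In case (ii), the event $[T=t+j]$ has probability at most $\bar p_tL\theta^{j-1}$, so the mean of the third term is at most $L^2bD_d\bar p_t$.

To deal with $Z$, put $\bar o:=\sum_{0\le i<b}B^io$, and observe that

$$\mathcal A(w-\hat w)=\bar w-\mathcal A\hat w\le\hat w-\mathcal A\hat w\le\bar o.$$

Consider a block of $b$ consecutive elements of $\mathcal K$, ending at $k_0$. Choose $k_1\in(k_0-d,k_0]$ with $\bar w_{k_1}=\hat w_{k_0}$. The $b/d$ indices $k_1-id$, $0\le i<b/d$, lie in the block. Therefore $(\mathcal A\hat w-\bar w)_{k_1}\le\bar o_{k_0}$, and

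$$\sum_{0\le i<b/d}Z_{k_1-id}=\frac bd(\mathcal AZ)_{k_1}\le b\Big[\sum_{j\le t}p_j\bar o_{k_1-j}+\bar o_{k_0}\Big]. \tag{3.9}$$

Split $\mathcal K$ into such blocks and fewer than $b$ leftover indices. Summed over the blocks, the right side of (3.9) is at most $2bN\|\bar o\|\le CN\beta$. Use (3.8) at the $b/d$ selected indices of each block, and $H_k\le\varepsilon_t$ elsewhere. Since $G_k\ge0$ and $\varepsilon_t\le2m$,

$$\frac1N\sum_{k\in\mathcal K}H_k\le\Big(1-\frac1d\Big)\varepsilon_t+\frac1N\sum_{k\in\mathcal K}G_k+C\beta+\frac{2mb}N.$$

Together with (3.7), this proves both assertions. ∎

**A Family of Models.** The lower bounds come from the following construction. Its parameters are:

- an integer $d\ge2$, a positive multiple $M$ of $d$, and an integer $M'\ge M$;
- a number $\lambda>1$;
- numbers $1=q_1\ge\dots\ge q_M>0$, with $q_{t+1}=q_t$ unless $d$ divides $t+1$.

Put $\varphi_t:=q_M\lambda^{t-M}$. The states are $z=z_0,z_1,\dots,z_{d-1}$ (indexed modulo $d$), $y_1,y_2$ and $x_1,\dots,x_{M'}$. The actions are as follows, and are free unless a cost is stated.

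- At $z$, move to either $x_1$ or $y_1$. At $z_j\ne z$, move to $z_{j+1}$.
- At $y_1$, move to $y_2$ with probability $q_2$, and otherwise to $z$. At $y_2$, move to $z_3$.
- At $x_t$ with $t<M$, one may *stop*, paying $\varphi_t/q_t$ and moving to $z_{t+1}$. One may instead *continue*, moving to $x_{t+1}$ with probability $q_{t+1}/q_t$, and otherwise to $z$.
- At $x_t$ with $t\ge M$, one may *stop*, paying $1$ and moving to any chosen $z_j$. If $t<M'$, one may instead *continue*, paying $1/3$ and moving to $x_{t+1}$.

Let $\chi(k):=I[k\equiv2\pmod d]$. Define $W_0(z_j):=\chi(j)$, $W_0(x_t):=\chi(t)$ for $t\le M$, and $W_0:=0$ elsewhere. The reward is

$$r(x,a):=\tfrac12\big[P_aW_0(x)-W_0(x)-\operatorname{cost}(x,a)\big].$$

Then $|r|\le1$, and the average reward of a stationary policy is minus one half of its average cost. Moving from $z$ to $y_1$ avoids all costs, so $g=0$.

LEMMA (3.6). *Suppose that $N=n+1\ge4$, $\lambda\lceil N/d\rceil<N$ and $N\varphi_1<q_2$. Then, for every choice of $f_n$,*

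$$g-J(f_n)=\frac{q_M\,[1+(M'-M)/3]}{2E_z^{f_n}[T]}.$$

*Proof.* The functions $W_k:=2V_{k-1}+W_0$ satisfy $W_k(x)=\max_a[P_aW_{k-1}(x)-\operatorname{cost}(x,a)]$. The claim is that

$$\begin{aligned}
W_k(z_j)&=\chi(k+j), &&k\ge0,\\
W_k(x_t)&=\chi(k+t)\big(1-I[k+t>M]\,\varphi_t/q_t\big), &&k\ge0,\ t\le M,\\
W_k(x_t)&=0, &&k\ge0,\ t>M,\\
W_k(y_1)&=\chi(k+1)-q_2I[k=1],\quad W_k(y_2)=\chi(k+2), &&k\ge1.
\end{aligned}\tag{3.10}$$

Argue by induction on $k$. At $x_t$ with $t<M$, stopping and continuing are worth, respectively,

$$\chi(k+t)-\varphi_t/q_t\qquad\text{and}\qquad\chi(k+t)\big(1-I[k+t>M]\,\lambda\varphi_t/q_t\big). \tag{3.11}$$

This uses the fact that continuing can lead to $z$ only when $d$ divides $t+1$. As $\lambda>1$, the larger of the two values is the one in (3.10). At $x_t$ with $t\ge M$, the best stopping action is worth $0$ and continuing is worth $-1/3$; recall that $\varphi_M=q_M$. At $z$, neither action is worth more than $\chi(k)$. This value is attained through $y_1$ if $k\ne2$, and through $x_1$ if $k=2$. The remaining states have one action each and are checked directly, noting that $q_2=1$ if $d>2$. This proves (3.10).

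The action $f_n(x)$ maximizes the mean over $k=2,\dots,N+1$ of $P_aW_{k-1}(x)-\operatorname{cost}(x,a)$. There are three cases.

- At $z$, $\sum_{k=1}^N[W_k(x_1)-W_k(y_1)]\ge q_2-N\varphi_1>0$. So $f_n$ moves to $x_1$.
- At $x_t$ with $t<M$, by (3.11), the mean for continuing exceeds the mean for stopping by at least $(\varphi_t/q_t)(1-\lambda\lceil N/d\rceil/N)>0$.
- At $x_t$ with $M\le t<M'$, each stopping action has mean at most $-1+\lceil N/d\rceil/N\le-2/5<-1/3$.

Thus $f_n$ continues whenever it can. Its expected cost per excursion is $q_M[1+(M'-M)/3]$, and the formula follows. ∎

## 4. Proof of Theorem (2.1)

**(i)** Lemmas (3.4)(i) and (3.5)(i) give $\varepsilon_{t+1}\le b(\varepsilon_t+C\omega)$ for $t<N$. Since $b\le m$,

$$\varepsilon_t\le C\,t\,m^t\omega. \tag{4.1}$$

This also holds for $t>N$, because then $t\omega>1$ and $\varepsilon_t\le2m$. Now (3.4) yields the stated bound. Letting $n\to\infty$ and then $t\to\infty$ gives the uniform convergence.

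The same argument shows that $F(f_n)\to0$, where $F(f'):=E_z^{f'}[\sum_{i<T}\Phi_i]=(g-J(f'))E_z^{f'}[T]$. Expanded over finite paths, $F$ is a countable sum of nonnegative continuous functions on $\mathbb F$, so it is lower semicontinuous. It therefore vanishes at every limit point of $\{f_n\}$, and such a point is optimal.

**(ii) Upper bound.** If $L\le2$, then $s_2=s_0-2+p_1\le p_1$. Lemmas (3.4)(ii) and (3.3)(iii), together with (4.1), give

$$\varepsilon_\infty\le\varepsilon_2+C(D_1+1/N)p_1\le C(\varepsilon_2+1/N)\le C/N.$$

Now let $L>2$, so that $\kappa:=\kappa(L)>0$. By (1.1),

$$1-d/L\le d^{-d/\kappa}\quad\text{for all integers }2\le d\le L. \tag{4.2}$$

It suffices to treat $N$ larger than a constant depending on $L$. By Lemmas (3.4)(i) and (3.5)(ii), there is $C_1$ such that

$$\varepsilon_{t+1}\le d\,(\varepsilon_t+C_1/N+C_1D_ds_t)\qquad\text{for }t<N,\ d\mid b.$$

Choose a constant $C_2\ge\max\{1,2C_1\}$ with $LD_b\le C_2/N$. Set $\eta_t:=\varepsilon_t+C_2/N$ and $\xi_t:=s_t/\eta_t$. Then

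$$\eta_{t+1}\le d\,\eta_t(1+C_1D_d\xi_t)\qquad\text{for }t<N,\ d\mid b,\ d\ge2. \tag{4.3}$$

Also $s_t\le L\bar p_t$, so $s_{t+1}=s_t-\bar p_t\le\theta s_t$. As $\eta_t$ is nondecreasing,

$$\xi_{t+1}\le\theta\xi_t. \tag{4.4}$$

Call a divisor $e$ of $b$ *active at time $t$* if $D_e\xi_t\le1$. An active divisor stays active, and $b$ is active at time $0$. Let $d(t)$ be the greatest common divisor of the divisors active at time $t$. It is nonincreasing in $t$. It is also an integer combination of active divisors, with coefficients bounded in terms of $L$. Lemma (3.3)(i) therefore gives

$$D_{d(t)}\xi_t\le C. \tag{4.5}$$

Let $t^*$ be the first time at which $d(t)=1$. Since $D_1\le4$ and $\xi_N\le NL\theta^N$, one has $t^*\le N$ for large $N$. The main step is to show that

$$\eta_t\,s_t^{\kappa}\le C/N,\qquad t\le t^*. \tag{4.6}$$

Let $t'<t''\le t^*$, and suppose $d(\cdot)$ has a constant value $d\ge2$ on $[t',t'')$. By (4.4) and (4.5), $D_d\xi_t\le C\theta^{t-t'}$ on this interval. These numbers have bounded sum, so (4.3) yields

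$$\eta_{t''}\le C\,d^{\,t''-t'}\eta_{t'}. \tag{4.7}$$

Next, let $j\in[t',t'')$ not be a multiple of $d$. Then $e:=\gcd(j,b)$ is not a multiple of $d$, so it is not active at time $t''-1$. By (4.4), $D_e\xi_j>\theta^{-(t''-1-j)}$. Lemma (3.3)(iii) then gives

$$p_j\le\frac{C\eta_j}{D_e}=\frac{Cs_j}{D_e\xi_j}\le C\theta^{t''-j}s_j.$$

Hence, if $k$ is a multiple of $d$ with $t'\le k\le t''-d$,

$$s_k-s_{k+d}=\sum_{0\le i<d}\bar p_{k+i}\ge d\Big(\bar p_k-\sum_{0<i<d}p_{k+i}\Big)\ge\Big(\frac dL-C\theta^{t''-k}\Big)s_k.$$

By (4.2), $s_{k+d}\le d^{-d/\kappa}(1+C\theta^{t''-k})s_k$. There are at least $(t''-t')/d-2$ such values of $k$, and $\{s_t\}$ is nonincreasing. Multiplying the inequalities gives

$$s_{t''}\le C\,d^{-(t''-t')/\kappa}s_{t'}. \tag{4.8}$$

By (4.7) and (4.8), $\eta_{t''}s_{t''}^\kappa\le C\eta_{t'}s_{t'}^\kappa$. For $t\le t^*$, the interval $[0,t)$ splits into at most $L$ intervals on which $d(\cdot)$ is constant. As $\eta_0s_0^\kappa\le C/N$, (4.6) follows.

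Finally, let $t$ be the first time at which either $t=t^*$ or $s_t\le\eta_t$. In both cases $D_1s_t\le C\eta_t$, by (4.5) or by $D_1\le4$. Lemma (3.4)(ii) then gives $\varepsilon_\infty\le C\eta_t$. If $t=0$, this is at most $C/N$. If $t>0$, then $\eta_{t-1}<s_{t-1}$, so (4.6) gives $\eta_{t-1}^{1+\kappa}\le C/N$, while (4.3) and (4.5) give $\eta_t\le C\eta_{t-1}$. In either case,

$$g-J(f_n)\le\varepsilon_\infty\le CN^{-1/(1+\kappa)}.$$

**Lower bound.** First let $L>2$, and let $d\ge2$ attain the maximum in (1.1). For $i\ge2$, let $\mathcal M_i$ be the model of Lemma (3.6) with

$$q_t:=(1-d/L)^{\lfloor t/d\rfloor},\qquad\lambda:=\frac{d}{1+d2^{-i}},\qquad M':=M,$$

where $M$ is the least positive multiple of $d$ such that $2^{i+1}q_M\lambda^{1-M}\le q_2$. Assign to each state with subscript $t$ the value $l:=L-(t\bmod d)$. This is a Lyapunov function, because $1+(1-d/L)L=L-(d-1)$.

The hypotheses of Lemma (3.6) hold whenever $2^i\le N<2^{i+1}$. For such $N$ the loss is at least $q_M/(2L)$. Since $\lambda\ge4/3$, one has $M\le Ci$, and hence $\lambda^M\ge c\,d^M$. The minimality of $M$ then gives $Nq_Md^{-M}\ge c$; this is trivial if $M=d$. The choice of $d$ means that $d^{-M}=q_M^\kappa$. Therefore

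$$q_M\ge c\,N^{-1/(1+\kappa)}, \tag{4.9}$$

as required.

For $1<L\le2$, take two states $z,x$, with $l\equiv L$. State $x$ earns $-1$ and leads to $z$. At $z$ there are two actions. The first earns $\theta$ and leads to $x$ with probability $\theta$, and otherwise to $z$. The second earns $-\delta$ and stays at $z$, where $\delta:=\theta^2(1-\theta)/(2N)$. Here $g=0$. Always using the first action earns $P_z[X_N=x]\ge\theta(1-\theta)$ in $N$ stages, so $V_n(z)\ge\theta(1-\theta)$. Also $Q_n(x)=-1-V_n(z)/N$. The first action therefore has score $\theta+\theta Q_n(x)\le-2\delta$. So $f_n$ chooses the second action and loses $\delta$.

In both constructions the model is finite, $\min l>1$, and the comparisons used to identify $f_n$ are strict. Choose a distribution $\mu$ of full support with $1+\sum_{y\ne z}\mu(y)l(y)\le\min l$, and replace $p$ by $(1-\zeta)p+\zeta\mu$. Then $l$ remains a Lyapunov function. For fixed $n$, the function $Q_n$ and the average rewards of all stationary policies are continuous in $\zeta$. So for small $\zeta>0$ the strict comparisons persist, at least half of the lower bound is retained, and all transition probabilities are positive.

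**(iii)** Join the models $\mathcal M_i$, $i\ge2$, so that they share only $z_0,\dots,z_{d-1}$. Give the two actions that $z$ had in $\mathcal M_i$ to a new state $e_i$. From $z$ the process now passes, without cost, through new states $z'_1,\dots,z'_{d-1}$. It then moves to $e_i$ with probability $(1-d/L)/(i(i-1))$, and to $z$ with probability $d/L$. Put

$$W_0(z'_j):=\chi(j),\quad W_0(e_i):=\chi(0),\quad l(z'_j):=L-j,\quad l(e_i):=L,$$

and define $r$ as before. Both assumptions hold, $l\le L$, and $g=0$.

The induction proving (3.10) is unchanged, with the additional formulas $W_k(z'_j)=\chi(k+j)$ and $W_k(e_i)=\chi(k)$. If $2^i\le N<2^{i+1}$, the comparisons in Lemma (3.6) thus apply to the $i$-th component. All costs are nonnegative, so by (4.9) the loss is at least $c\,i^{-2}N^{-\gamma(L)}$.

**(iv)** Here constants may depend on $\alpha$ and $\Gamma$. With $\alpha':=\min\{\alpha,1/2\}$, one has $\beta\le CN^{-\alpha'}$. Taking $K=\lceil N^{\alpha'/2}\rceil$ shows that $\omega_n\le CN^{-\rho}$ for some $\rho=\rho(\alpha)>0$. Part (i) with $t=\lfloor\rho\log N/(2\log\Gamma)\rfloor$ gives the upper bound.

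For the lower bound, use Lemma (3.6) with $d=2$ and $\lambda=2N/(N+2)$. Let $M$ be the least positive even integer with $\lambda^{M-1}>N$, so that $M\le C\log N$. Take $M'=2M$ and

$$q_2=\dots=q_M=c_0(2M+2)^{-1-\alpha},\qquad c_0:=\min\{1,\Gamma-\max\{2,2^\alpha\}\}.$$

Under every policy $T\le2M+2$, so the maximal expected hitting time is a Lyapunov function. Moreover $P_z^\pi[T>2]\le q_2$, whence

$$E_z^\pi[(T-t)^+]\le(2-t)^++c_0(2M+2)^{-\alpha}I[t<2M+2]\le\Gamma(1+t)^{-\alpha}.$$

By Lemma (3.6), the loss is at least $q_MM/(6\Gamma)\ge c(\log N)^{-\alpha}$. ∎

## 5. Concluding remarks

Without communication, the policies $f_n$ remain asymptotically optimal, but $Q_n$ need not approach a solution of the optimality equation. For example, let $z$ and $y$ alternate deterministically, earning $1$ and $-1$, respectively. At a third state $x$, one may move to $z$ earning $0$, or to $y$ earning $1$. Then $g=0$ and $h(x)=0$. However, $V_k(x)=1$ for all $k\ge0$, while $V_k(z)$ alternates between $1$ and $0$, so $Q_n(x)\to1/2$. Perturbing this model as in Section 4 shows that $Q_n\to h$ has no uniform rate even among three-state models with positive transition probabilities and a common Lyapunov function.

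Slow convergence of the policies also occurs without randomness. In Lemma (3.6) take $d=2$, $q_t\equiv1$, $M'=M$ and $\lambda=3/2$. The resulting deterministic model has $M+4$ states and at most two actions per state. Its policy $f_n$ loses at least $1/(2M+4)$ whenever $4\le n+1<(3/2)^{M-1}$.

Since $\log(L/(L-d))\ge d/L$, one has $\kappa(L)\le L\log L$. Taking $d$ near $L/\log L$ shows that this is asymptotically exact. Also, $\gamma(L)<1/2$ for $L>8/3$. In that range, on finite models, the worst-case loss from averaging the iterates afterwards exceeds in order the guarantees of [7] for relaxed and anchored VI, which average inside the recursion.

Two matters are left open. The dependence of $c$ and $C$ on $L$ has not been optimized. Also, the fixed model in part (iii) fails the communication assumption of [1], and it is not determined here whether the same exponent occurs in a fixed model satisfying that assumption.
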